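# The Asymptotic Distance from Normality of Smoothed Randomized DCT Coefficients of Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kafai, Eshghi, and Bhanu proved that a fixed number of Discrete Cosine Transform (DCT) coefficients of randomly permuted inputs become jointly normal as the transform length $U$ grows. We determine the asymptotic distance from normality for every set of $k\le U^{1-\varepsilon}$ nonzero frequencies. The inputs are assumed bounded after whitening, and Gaussian noise of variance between $kU^{\varepsilon-1}$ and $1$ is added. We obtain the relative entropy and relative Fisher information up to a factor $1+o(1)$, and the total variation distance up to an additive $o(1)$. This gives a necessary and sufficient condition for normality in terms of the input cumulants and the additive relations among the frequencies. Every set of size $o(U^{1/2})$ satisfies the condition, as do typical sets of size $o(U^{2/3})$ and suitable sets of size $o(U^{3/4})$. The lower bound on the noise is optimal in the worst case up to the factor $U^\varepsilon$. Without noise, normality over convex sets holds whenever $k=o(U^{1/2})$, and this range is sharp for skewed inputs.

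**Index Terms**—Combinatorial central limit theorem, cumulants, DCT hashing, Fisher information, relative entropy.

## I. INTRODUCTION

Random projection is a basic step in similarity search. Gaussian projections are easy to analyze but costly to apply. DCT hashing [1], [2] instead repeats the input to length $U$, permutes the entries at random, and applies the DCT.

The justification given by Kafai *et al.* is Theorem 1 of [1]. Take two fixed, zero centered, normalized inputs with cosine $\rho$, and a set of $k$ nonzero frequencies. If $k$ is fixed and $U\to\infty$, the $k$ pairs of coefficients converge to independent bivariate normal pairs with correlation $\rho$. That theorem gives no rate. It also leaves open how large $k$ may be, and whether the choice of frequencies matters.

We answer these questions for inputs that are bounded after whitening. The coefficients are discrete, so their total variation distance from a normal vector is always one. We therefore add Gaussian noise, whose variance may be as small as $kU^{\varepsilon-1}$. We then give a single asymptotic formula for the relative entropy that is valid for all $1\le k\le U^{1-\varepsilon}$. It applies whether the entropy tends to zero, stays bounded, or grows like a power of $U$.

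Section II reviews earlier work. Section III states the results, Section IV evaluates them on specific frequency sets, and Section V concludes. The two theorems are proved in the Appendix. Table I lists the main symbols.

**TABLE I. DEFINITION OF SYMBOLS**

| Symbol | Definition |
|---|---|
| $U$, $D$ | transform length, orthogonal DCT matrix |
| $\Pi$ | uniform random permutation of $1,\dots,U$ |
| $K$, $k$ | nonempty subset of $\{2,\dots,U\}$, and its size |
| $d$, $\beta$ | number of inputs, bound on their whitened entries |
| $X$, $Y$ | selected coefficients, without and with noise |
| $\delta$, $s$ | noise level, and $s=\sqrt{1+\delta^2}$ |
| $\kappa_m$ | $m$-th cumulant tensor of the whitened entries |
| $R_m$ | number of additively related $m$-tuples of frequencies |
| $Z$, $\Phi$ | standard normal vector, standard normal distribution function |

## II. RELATED WORK AND OUR CONTRIBUTIONS

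### A. Related Work

The proof in [1] rests on Hoeffding's combinatorial central limit theorem [3]. Bolthausen [4] found the rate in that theorem. Bolthausen and Götze [5] and Fang and Röllin [6] give multivariate bounds over convex sets, with constants that depend on the dimension.

More is known for sums of $U$ independent vectors of length $O(\sqrt{k/U})$ with identity total covariance. Over convex sets, the bound of Bentkus [7] allows $k=o(U^{2/7})$. Ling [8] and Zhilova [9] recently removed its factor $k^{1/4}$, which allows $k=o(U^{1/3})$. The fourth-moment bound of Fang and Koike [10] allows $k=o(U^{2/5})$, up to a logarithm. Much larger dimensions are possible if only rectangles are tested [11].

The closest entropy bound is Theorem 3 of Bubeck and Ganguly [12]. It treats deterministic orthogonal projections of i.i.d. entries with a spectral gap and finite entropy, and the bound is never of smaller order than $k^2/U$. Reeves [13] also adds noise before measuring entropy, but his projection matrix is Gaussian. Entropy bounds for sums of log-concave vectors appear in [14], [15]. The closest exact asymptotics are those of Bobkov, Chistyakov, and Götze [16], for i.i.d. sums in a fixed dimension. These entropy results do not cover the permuted DCT.

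Several of our tools are borrowed. Lemma 1 is a cumulant expansion in the spirit of Barbour [17], obtained from transposition couplings like those of [4]. Féray [18] proves related cumulant bounds for permutations. Expressing a score through Hermite polynomials of added noise follows Bonis [19], and projecting the scores of independent summands goes back to Stam [20]. Lemma 6 uses the contraction mechanism of the fourth moment theorem [21]. We pass from entropy to total variation by showing that one statistic accounts for all of the divergence. A second-moment argument of this kind appears in [22].

### B. Contributions

For bounded whitened inputs, the contributions are:

1. We find the leading term of the relative entropy and Fisher information of the smoothed coefficients, for every frequency set with $k\le U^{1-\varepsilon}$.
2. In the same setting we find the limiting total variation distance. This yields an arithmetic criterion for normality that is both necessary and sufficient.
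3. We prove an asymptotically sharp bound on higher-order scores (Lemma 5). It needs no density, independence, or spectral gap for the entries, and it allows the noise to vanish at a nearly optimal rate.
4. Without noise, we prove normality over convex sets for all frequency sets with $k=o(U^{1/2})$, and for typical ones with $k\le U^{2/3-\varepsilon}$.

## III. TECHNICAL APPROACH

### A. The Randomized DCT

Fix an integer $d\ge1$ and numbers $\beta>0$ and $0<\varepsilon<1$. Let $w_1,\dots,w_U\in\mathbb R^d$ satisfy

$$\sum_l w_l=0,\qquad \frac1U\sum_l w_lw_l^T=I,\qquad \|w_l\|\le\beta. \tag{1}$$

These vectors may otherwise vary freely with $U$. For the repeated vectors $A,B$ of [1], $w_l$ is the pair $(A(l),B(l))$ multiplied by the inverse square root of its empirical covariance matrix. If $\rho=\pm1$, one takes $d=1$.

For $i\ge2$ we have $D(i,j)=\sqrt{2/U}\cos\big(\pi(2j-1)(i-1)/(2U)\big)$, and we call $i-1$ the frequency of row $i$. Define

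$$X=\Big(\sum_{j}D(i,j)\,w_{\Pi(j)}\Big)_{i\in K}\in\mathbb R^{kd},\qquad Y=\frac{X+\delta G}{s},$$

where $G$ is standard normal and independent of $\Pi$. Our condition on size and noise is

$$k\le U^{1-\varepsilon},\qquad kU^{\varepsilon-1}\le\delta^2\le1. \tag{2}$$

### B. Cumulants and Additive Relations

Tensor norms are Euclidean (Hilbert–Schmidt) norms. Let $T_2=\operatorname{Cov}(Y)-I$, and for $m\ge3$ let $T_m$ be the $m$-th cumulant tensor of $Y$. Let $\kappa_m$ be the $m$-th cumulant tensor of $w_{\Pi(1)}$.

Let $R_m$ count the ordered tuples $(a_1,\dots,a_m)$ of frequencies of $K$ for which

$$\pm a_1\pm\dots\pm a_m\equiv0\pmod{2U}$$

holds for some choice of signs. With $M=\lceil15/\varepsilon\rceil$, define

$$\tau^2=\sum_{m=2}^M\frac{\|T_m\|^2}{m!},\qquad \sigma^2=\sum_{m=3}^M\frac{\|\kappa_m\|^2\,R_m}{m!\,s^{2m}\,(2U)^{m-2}}. \tag{3}$$

### C. Main Results

Let $p$ and $\varphi$ be the densities of $Y$ and $Z$. The relative entropy and relative Fisher information are

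$$\operatorname{Ent}(Y)=\int p\log\frac p\varphi,\qquad \mathcal I(Y)=\int p\,\Big\|\nabla\log\frac p\varphi\Big\|^2 .$$

We write $d_{TV}$ and $d_c$ for the largest difference of probabilities over Borel sets and over convex Borel sets, respectively.

**Theorem 1:** Assume (1) and (2). As $U\to\infty$, uniformly in $(w_l)$, $K$, and $\delta$,

$$\mathcal I(Y)=(1+o(1))\sum_{m=2}^M\frac{\|T_m\|^2}{(m-1)!}, \tag{4}$$

$$\operatorname{Ent}(Y)=(1+o(1))\,\frac{\tau^2}{2},\qquad \tau=\sigma+O(k/U), \tag{5}$$

$$d_{TV}(Y,Z)=2\Phi(\sigma/2)-1+o(1). \tag{6}$$

In particular, each of the three quantities tends to zero if and only if $\sigma\to0$.

The second theorem involves no noise.

**Theorem 2:** Assume (1).

(a) If $k\le U^{2/3-\varepsilon}$, then for a constant $C=C(d,\beta,\varepsilon)$,

$$d_c(X,Z)\le C\Big(\|\kappa_3\|\sqrt{R_3/U}+U^{-\varepsilon/6}\Big).$$

In particular, $d_c(X,Z)\to0$ whenever $k=o(\sqrt U)$.

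(b) Let $d=1$, $\liminf|\kappa_3|>0$, and $K=\{2,\dots,k+1\}$ with $k/\sqrt U\to c\in(0,\infty)$. Then $\liminf d_c(X,Z)>0$.

### D. Method

We express the score of $Y$ through its cumulants and its higher-order scores. The noise alone bounds the score of order $m$ by a multiple of $\delta^{-m}$, which is too weak. We therefore split the permutation into conditionally independent parts. A bound on the first-order scores of the parts controls the higher-order scores of their sum, and this in turn improves the first-order bound. Each round gains a factor $U^{-\varepsilon/2}$, so finitely many rounds reach the Gaussian value. A moment computation supplies the matching lower bound.

## IV. EVALUATION ON FREQUENCY SETS

We assume (1) throughout this section, and (2) in parts A–D.

### A. Arbitrary Sets

The signs and $m-1$ of the frequencies determine the last one, so $R_m\le2^mk^{m-1}$. Hence $\operatorname{Ent}(Y)=O(k^2/U)$, and every set with $k=o(\sqrt U)$ gives normality. Fixing $k$, letting $\delta\to0$, and undoing the whitening recovers Theorem 1 of [1].

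### B. The Lowest Frequencies

For $K=\{2,\dots,k+1\}$ and large $U$, we have $R_3=3k(k-1)/2$. Suppose that $k\to\infty$, $\delta\to0$, and $\|\kappa_3\|$ is bounded away from zero. Then, throughout the range $k\le U^{1-\varepsilon}$,

$$\operatorname{Ent}(Y)\sim\frac{\|\kappa_3\|^2k^2}{16U},\qquad d_{TV}(Y,Z)=2\Phi\Big(\frac{\|\kappa_3\|\,k}{\sqrt{32U}}\Big)-1+o(1).$$

The range in part A is therefore sharp.

### C. Random Sets

Let $K$ be a uniformly random set of size $k$. Counting tuples by their number of distinct entries gives $ER_3=O(k^3/U+k)$ and $ER_4=O(k^4/U+k^2)$. By Lemma 3, the terms of $\sigma^2$ with $m\ge4$ total $O((R_4+k^2)/U^2)$. Thus $E\sigma^2=O(k^3/U^2+k/U)$.

All but a vanishing fraction of the sets of size $o(U^{2/3})$ therefore give normality. By Theorem 2, the same holds over convex sets without noise when $k\le U^{2/3-\varepsilon}$.

If the frequencies are sampled from the odd integers only, then $R_3=0$ and $E\sigma^2=O(k^4/U^3+k^2/U^2)$. Normality is then attained for every size $k=o(U^{3/4})$.

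### D. An Upper Limit for All Sets

Lemma 3 gives $R_4/(2U)^2\ge k^4/U^3-O(k^2/U^2)$. If $\|\kappa_4\|$ is bounded away from zero, then $k=o(U^{3/4})$ is necessary for normality, whatever the choice of $K$.

### E. The Noise Level

Let $U=Lh$ be even with $L\ge2$, let $w_l=\pm1$, and take the frequencies $h,2h,\dots,(L-1)h$. The values of $\pm(2j-1)$ modulo $4L$ divide the positions $j$ into $L$ classes of size $h$. The chosen rows of $D$ span the zero centered vectors that are constant on these classes.

One unit projection of $X$ is therefore a class sum divided by $\sqrt{h(1-1/L)}$. It lies on a lattice with spacing between $\sqrt{k/U}$ and $2$. If $\delta^2=o(k/U)$, the same projection of $Y$ concentrates on a set of vanishing normal measure, so $d_{TV}(Y,Z)\to1$. This happens even when $k=o(\sqrt U)$ and $\sigma\to0$. The lower bound on $\delta^2$ in (2) is thus optimal up to $U^\varepsilon$.

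## V. CONCLUSIONS

For bounded whitened inputs, and under (2), the distance from normality of the smoothed DCT coefficients is determined to first order by finitely many cumulant tensors. Additive relations among the frequencies decide whether it vanishes. The results are asymptotic, and their constants are not optimized. They do not by themselves give collision probabilities for the hash in [1], which sorts all $U$ coefficients. We do not know whether the factor $U^\varepsilon$ in (2) can be replaced by a logarithm.

## APPENDIX

We fix notation, prove the two theorems, and then prove the lemmas that they use.

**Definitions:**

- Constants $C$ depend only on $d,\beta,\varepsilon$ and on other parameters declared fixed. Throughout, (1) holds, $k\le U^{1-\varepsilon}$, and $U$ is large.
- $u_j=(D(i,j))_{i\in K}$ and $\mu=2k/U$. Thus $\sum_ju_j=0$, $\sum_ju_ju_j^T=I$, and $\|u_j\|^2\le\mu\le1$.
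- For $\alpha=(j,a)$ with $1\le a\le d$, let $x_\alpha=w_{\Pi(j)}(a)$ and $v_\alpha=u_j\otimes e_a$. Then $X=\sum_\alpha x_\alpha v_\alpha$ and $\sum_\alpha v_\alpha v_\alpha^T=I$.
- A *system* consists of disjoint position sets $J_i$, disjoint label sets $L_i$, and independent uniform bijections $\Pi:J_i\to L_i$. Its vector $x$ has the coordinates $x_\alpha$ with $j\in\bigcup J_i$. We write $\Lambda_m$ for the cumulant tensors of $\sum x_\alpha v_\alpha$. The full permutation is one such system.
- $F[F']$ is the contraction of $F$ with a tensor $F'$ of lower order. For symmetric $F$ of order $m\ge2$, $\|F\|_*$ is the supremum of $|\langle F,F'\otimes F''\rangle|$ over unit tensors $F',F''$ of positive orders summing to $m$. Note that $\|F\|\le\sqrt{kd}\,\|F\|_*$.
- $\mathrm{He}_m=(-1)^m\nabla^m\varphi/\varphi$ is the Hermite tensor.
- Let $W$ be a finitely supported vector plus independent noise $\eta G$, with density $p$. Its scores are $\Psi_m(W)=(-1)^m(\nabla^mp/p)(W)$. They are characterized by $E[\Psi_m(W)f(W)]=E\nabla^mf(W)$ for smooth test functions $f$. Gaussian integration by parts gives

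$$\Psi_m(W)=\eta^{-m}E[\mathrm{He}_m(G)\mid W]. \tag{7}$$

- $H(y)=\sum_{m=2}^M\langle T_m,\mathrm{He}_m(y)\rangle/m!$ and $\iota=\sum_{m=2}^M\|T_m\|^2/(m-1)!$. Thus $2\tau^2\le\iota\le M\tau^2$.

For a uniform bijection $J\to L$, a direct computation gives

$$\operatorname{Cov}\Big(\sum_{j\in J}u_j\otimes w_{\Pi(j)}\Big)=\frac{|J|}{|J|-1}\sum_{j\in J}(u_j-\bar u_J)(u_j-\bar u_J)^T\otimes C_L. \tag{8}$$

Here $\bar u_J$ is the average over $J$, and $C_L$ is the empirical covariance of $(w_l)_{l\in L}$. In particular, $T_2=I/((U-1)s^2)$.

We use the following standard results.

- **Entropy inequalities** [23]. We have $2d_{TV}^2\le\mathrm{KL}$ (Pinsker) and $\operatorname{Ent}\le\mathcal I/2$ (logarithmic Sobolev). Along $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G'$, with $G'$ an independent standard normal vector, $\frac d{dt}\operatorname{Ent}(Y_t)=-\mathcal I(Y_t)$ (de Bruijn).
- **Matrix Chernoff bound** [24]. Consider a sum of independent positive semidefinite $n\times n$ matrices of operator norm at most $b$, and suppose that the sum has mean $aI$. For $0<\theta<1$, its least eigenvalue is below $(1-\theta)a$ with probability at most $ne^{-\theta^2a/(2b)}$.
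- **Hoeffding's inequality** [25]. The mean of $n$ draws without replacement from numbers in $[-b,b]$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/(2b^2)}$.
- **Gaussian perimeter bound** [26], [27]. For a convex set in $\mathbb R^n$, the points within distance $r$ of its boundary have standard normal measure at most $Cn^{1/4}r$.

### Proof of Theorem 1

*Fisher information.* We prove (4) in the larger range $kU^{\varepsilon-1}\le\delta^2\le U$. Put $\xi=Y-\Psi_1(Y)$, so that $\mathcal I(Y)=E\|\xi\|^2$. Lemma 4, divided by $s$, gives

$$\xi=\sum_{m=2}^M\frac{T_m[\Psi_{m-1}(Y)]}{(m-1)!}+\frac{\zeta}{s},\qquad E\|\zeta\|^2\le CU^{-4}.$$

Applying Lemma 5 to each coordinate of the sum yields

$$\sqrt{\mathcal I(Y)}\le(1+o(1))\sqrt\iota+CU^{-2}/s.$$

The last term is $o(\sqrt\iota)$, because $\sqrt\iota\ge\|T_2\|\ge1/(Us^2)$.

For the lower bound, integration by parts and Lemma 6(a) give

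$$E\langle\xi,\nabla H(Y)\rangle=E[\langle Y,\nabla H(Y)\rangle-\Delta H(Y)]=\sum_{m=2}^M\frac{E\langle T_m,\mathrm{He}_m(Y)\rangle}{(m-1)!}=(1+o(1))\iota.$$

The same lemma gives $E\|\nabla H(Y)\|^2=(1+o(1))\iota$. By Cauchy–Schwarz, $\mathcal I(Y)\ge(1-o(1))\iota$. This proves (4).

*Entropy.* The vector $Y_t$ has the same form as $Y$, with $s$ replaced by $se^t$ and $T_m$ by $e^{-mt}T_m$. For fixed $b$, (4) applies uniformly for $0\le t\le b$. Hence

$$\operatorname{Ent}(Y)=\int_0^b\mathcal I(Y_t)\,dt+\operatorname{Ent}(Y_b)=(1+o(1))\sum_{m=2}^M\frac{\|T_m\|^2(1-e^{-2mb})}{2\,m!}+\operatorname{Ent}(Y_b).$$

Also $0\le\operatorname{Ent}(Y_b)\le\mathcal I(Y_b)/2\le Me^{-4b}\tau^2$ for large $U$. Divide by $\tau^2$, let $U\to\infty$, and then let $b\to\infty$. Together with Lemma 3, this proves (5).

*Total variation.* It suffices to consider sequences along which $\sigma$, and hence $\tau$, tends to some $a\in[0,\infty]$.

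Suppose first that $a<\infty$. By Lemmas 2 and 6(b), $H(Z)\Rightarrow\mathcal N(0,a^2)$ and $H(Y)\Rightarrow\mathcal N(a^2,a^2)$. Let $H_b$ be $H$ clipped to $[-b,b]$, and let $Z_b$ have density proportional to $e^{H_b}\varphi$. Then

$$\mathrm{KL}(Y\,\|\,Z_b)=\operatorname{Ent}(Y)-EH_b(Y)+\log Ee^{H_b(Z)}.$$

As $U\to\infty$ and then $b\to\infty$, the right side tends to $a^2/2-a^2+a^2/2=0$. By Pinsker's inequality, $d_{TV}(Y,Z_b)\to0$ in this iterated limit. In the same limit, with $g$ a standard normal variable,

$$d_{TV}(Z_b,Z)=\frac12E\Big|\frac{e^{H_b(Z)}}{Ee^{H_b(Z)}}-1\Big|\to\frac12E\big|e^{ag-a^2/2}-1\big|=2\Phi(a/2)-1.$$

This proves (6) when $a<\infty$.

Now let $a=\infty$. Adding one frequency increases $R_m$ by at most $m2^mk^{m-2}$, and so increases $\sigma^2$ by $O(k/U)$. For any $0<a'<\infty$ we can therefore choose subsets of $K$ whose value of $\sigma$ tends to $a'$. These subsets satisfy (2) with the same $\delta$. Discarding coordinates cannot increase total variation, so $\liminf d_{TV}(Y,Z)\ge2\Phi(a'/2)-1$. Let $a'\to\infty$. ■

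### Proof of Theorem 2

(a) Take $\delta^2=kU^{\varepsilon-1}$, so that $\delta^2\sqrt k\le U^{-\varepsilon/2}$. By (5) and $R_m\le2^mk^{m-1}$,

$$\tau\le C\big(\|\kappa_3\|\sqrt{R_3/U}+k^{3/2}/U\big),\qquad k^{3/2}/U\le U^{-3\varepsilon/2}.$$

We may assume that $U$ is large and $\tau\le1$, since otherwise the claim holds by enlarging $C$. Then $\operatorname{Ent}(Y)\le1$ and $d_{TV}(Y,Z)\le\tau$. Lemma 7 gives the stated bound. For $k=o(\sqrt U)$, take $\varepsilon=1/6$.

(b) Take $\delta=0$ and $\varepsilon=1/3$. By Lemma 3, $\tau$ is bounded and $\|T_2\|,\|T_4\|\to0$. The function $g(t)=t^4+t^3+t^2$ is convex. Put $h_j=\sqrt{U/k}\,u_j$. Subtracting an affine function from $(\sqrt k/U)\sum_jg(\langle h_j,y\rangle)$ gives the convex polynomial

$$f(y)=\sum_{m=2}^4\frac{\langle F_m,\mathrm{He}_m(y)\rangle}{m!},\qquad \frac{F_m}{m!}=\frac{\sqrt k}U\sum_jc_{m,j}h_j^{\otimes m},$$

where $c_{4,j}=c_{3,j}=1$ and $c_{2,j}=1+6\|h_j\|^2\le13$.

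Lemma 2(a) gives $\|F_m\|_*\le Ck^{-1/2}$, and hence $\|F_m\|\le C$. By Lemma 3,

$$\frac{\langle F_3,T_3\rangle}{3!}=\kappa_3\frac{\sqrt U}{k}\,\frac{R_3}{2U}+o(1)=\frac34c\,\kappa_3+o(1).$$

By Lemma 6(b), every subsequence has a further subsequence along which $f(X)\Rightarrow\mathcal N(a,v)$ and $f(Z)\Rightarrow\mathcal N(0,v)$ with $a\ne0$. The sublevel sets of $f$ are convex, so the claim follows. ■

### Lemmas

For smooth $f$, let $[f]_p$ be the largest absolute value of a partial derivative of order $p$ on the cube $\{|x_\alpha|\le\beta\}$. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

**Lemma 1:** Consider any system and fix $p\ge1$. Let $P_\alpha$ be the Taylor polynomial of degree $p-1$ at zero of $z\mapsto\partial_\alpha\log Ee^{\langle z,x\rangle}$. Then $|P_\alpha|_1\le C$ and

$$\big|E[x_\alpha f(x)]-E[P_\alpha(\partial)f(x)]\big|\le C[f]_p. \tag{9}$$

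Consequently, for each fixed $m\ge2$, the joint cumulants $c$ of $x$ satisfy

$$\max_{\alpha_1}\sum_{\alpha_2,\dots,\alpha_m}|c(\alpha_1,\dots,\alpha_m)|\le C. \tag{10}$$

*Proof:* Call a nonempty event $\mathcal E=\{\Pi(j_i)=l_i,\ i\le r\}$ a pinning of size $r$. We claim that there is a polynomial $P_{\mathcal E}$ of degree less than $p$ such that

$$|P_{\mathcal E}|_1\le C_{p,r},\qquad \big|E[f(x)\mid\mathcal E]-E[P_{\mathcal E}(\partial)f(x)]\big|\le C_{p,r}[f]_p .$$

We use induction on $p$, for all $r$ at once. For $p=0$ take $P_{\mathcal E}=0$.

Let $p\ge1$. Starting from $\Pi$, for $i=1,\dots,r$ in turn, swap the label at $j_i$ with the label $l_i$. Each swap turns the uniform law given the first $i-1$ constraints into the uniform law given the first $i$. The resulting vector $x+h$ thus has the law of $x$ given $\mathcal E$.

At most $2r$ positions change, so $\sum_\alpha|h_\alpha|\le4rd\beta$. Moreover, $h$ is determined by $(\Pi(j_i),\Pi^{-1}(l_i))_{i\le r}$. The level sets of these data are pinnings $\mathcal E'$ of size at most $2r$. Taylor's formula, with multi-indices $\gamma$, gives

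$$E[f\mid\mathcal E]=Ef+\sum_{\mathcal E'}\Pr(\mathcal E')\sum_{1\le|\gamma|<p}\frac{h_{\mathcal E'}^\gamma}{\gamma!}E[\partial^\gamma f\mid\mathcal E']+O([f]_p).$$

Apply the induction hypothesis of order $p-|\gamma|$ to each conditional expectation on the right. The weights have bounded absolute sum, so the claim follows.

For $\alpha=(j,a)$, we have $E[x_\alpha f]=\sum_l\Pr(\Pi(j)=l)\,w_l(a)\,E[f\mid\Pi(j)=l]$. This gives (9) for some polynomial of degree less than $p$ with bounded coefficient sum. Taking $f=e^{\langle z,x\rangle}$ and letting $z\to0$ identifies it as $P_\alpha$.

Finally, take $p=m$. The part of $P_{\alpha_1}$ of degree $m-1$ has coefficient sum $\sum|c(\alpha_1,\dots,\alpha_m)|/(m-1)!$, which proves (10). ■

**Lemma 2:** (a) Let $c$ be any symmetric array satisfying (10), and let $F=\sum c(\alpha_1,\dots,\alpha_m)\,v_{\alpha_1}\otimes\dots\otimes v_{\alpha_m}$. Then $\|F\|_*\le C\mu^{(m-2)/2}$. This applies to $\Lambda_m$ in any system. In particular, $\|T_m\|_*\le C\sqrt\mu$ for each fixed $m\ge2$, and $\|T_m\|\to0$ for each fixed $m>M$.

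(b) If $l\ge1$, all $m_i\ge2$, and $m_1+\dots+m_l<m\le M$, then

$$\|T_m[T_{m_1}\otimes\dots\otimes T_{m_l}]\|\le C\sqrt\mu\,\tau.$$

Both parts hold for every $\delta\ge0$.

*Proof:* (a) For a tensor $F'$ of order $r\ge1$, put $f'_\alpha=\|F'[v_\alpha]\|$, contracting the first slot. Then

$$\sum_\alpha(f'_\alpha)^2\le\|F'\|^2,\qquad |\langle F',v_{\alpha_1}\otimes\dots\otimes v_{\alpha_r}\rangle|\le\mu^{(r-1)/2}f'_{\alpha_1}.$$

Define $f''$ in the same way for $F''$ of order $m-r\ge1$. By Cauchy–Schwarz and (10),

$$|\langle F,F'\otimes F''\rangle|\le\mu^{(m-2)/2}\sum|c(\alpha_1,\dots,\alpha_m)|\,f'_{\alpha_1}f''_{\alpha_{r+1}}\le C\mu^{(m-2)/2}\|F'\|\|F''\|.$$

For $m\ge3$ we have $T_m=s^{-m}\Lambda_m$, while $\|T_2\|_*\le1/(U-1)$. For $m>M$ we have $\sqrt k\,\mu^{(m-2)/2}\to0$.

(b) Test the contraction against a unit tensor $F''$ and repeat this estimate with $F'=T_{m_1}$. Each other $T_{m_i}$, evaluated on the vectors $v_\alpha$, contributes at most $\|T_{m_i}\|_*\le C$. Since $m_1\ge2$, at least one factor $\sqrt\mu$ remains. Finally, $\|T_{m_1}\|\le C\tau$. ■

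**Lemma 3:** Let $\Theta_m=\sum_ju_j^{\otimes m}$. For the full permutation and $3\le m\le M$,

$$\|\Lambda_m-\Theta_m\otimes\kappa_m\|\le Ck/U,\qquad \|\Theta_m\|^2=\frac{R_m}{(2U)^{m-2}}+O(k^2/U^2). \tag{11}$$

The second identity has no error term when $m=3$. Hence $\tau=\sigma+O(k/U)$ for every $\delta\ge0$. Also $\|\Theta_4\|^2\ge k^4/U^3$, and $\|\Theta_m\|\le\|\Theta_4\|$ for $m\ge4$.

*Proof:* We have $\|\Theta_m\|^2=\sum_{i,j}\langle u_i,u_j\rangle^m$ with $|\langle u_i,u_j\rangle|\le1$. This is at most $k$ for $m\ge2$, and at most $\|\Theta_4\|^2$ for $m\ge4$. The diagonal terms and Jensen's inequality give $\|\Theta_4\|^2\ge k^4/U^3$.

By exchangeability, the joint cumulant tensor of $w_{\Pi(j_1)},\dots,w_{\Pi(j_m)}$ depends only on the partition $\mathcal P$ of $\{1,\dots,m\}$ that records which indices are equal. Call it $c_{\mathcal P}$. Counting the indices in (10) gives $\|c_{\mathcal P}\|\le CU^{1-|\mathcal P|}$.

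Define $c'_{\mathcal P}$ by $c_{\mathcal P}=\sum_{\mathcal Q\text{ refines }\mathcal P}c'_{\mathcal Q}$. By Möbius inversion, $c'_{\mathcal P}$ obeys the same bound, and for the one-block partition it equals $\kappa_m+O(1/U)$. Up to the order of the slots,

$$\Lambda_m=\sum_{\mathcal Q}\Big(\bigotimes_{B\in\mathcal Q}\Theta_{|B|}\Big)\otimes c'_{\mathcal Q}.$$

Since $\Theta_1=0$, a partition with $b\ge2$ blocks contributes at most $CU^{1-b}k^{b/2}\le Ck/U$. This proves the first part of (11).

For an integer $b$, the sum $\sum_{j=1}^U\cos(\pi(2j-1)b/(2U))$ equals $\pm U$ if $2U$ divides $b$, and zero otherwise. Expand the product of cosines in the entry of $\Theta_m$ at frequencies $(a_1,\dots,a_m)$. The entry is zero if no signed relation holds. Its square is $(2U)^{2-m}$ if exactly one relation holds up to overall sign, and is always $O(U^{2-m})$.

If two different relations hold, their sum and difference give signed relations modulo $U$ on two complementary nonempty sets of slots. There are $O(k^{m-2})$ such tuples. For $m=3$ there are none, because one of the two sets is a singleton and $0<a_i<U$. This proves (11).

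The estimate for $\tau$ follows from (11), the bound $\|T_2\|\le C\sqrt k/U$, and the triangle inequality. ■

**Lemma 4:** Let $\delta^2\ge kU^{\varepsilon-1}$, and fix $c_0>0$. For any system, let $W=\sum x_\alpha v_\alpha+\eta G$ with $\eta\ge c_0\delta$. Then

$$W-EW=\operatorname{Cov}(W)\Psi_1(W)+\sum_{m=3}^M\frac{\Lambda_m[\Psi_{m-1}(W)]}{(m-1)!}+\zeta,\qquad E\|\zeta\|^2\le CU^{-4}. \tag{12}$$

*Proof:* Note that $\sqrt\mu/\eta\le CU^{-\varepsilon/2}$. For measurable $g$ with $|g|\le1$, put $f(x)=E_G\,g(\sum x_\alpha v_\alpha+\eta G)$. Applying $\partial_{\alpha_1}\cdots\partial_{\alpha_m}$ inserts the factor

$$\eta^{-m}\langle v_{\alpha_1}\otimes\dots\otimes v_{\alpha_m},\mathrm{He}_m(G)\rangle$$

in this expectation. The factor depends on at most $m$ Gaussian coordinates, and its $L^4$ norm is at most $C(\sqrt\mu/\eta)^m$. Thus $[f]_M\le CU^{-\varepsilon M/2}$.

Take $p=M$ in Lemma 1. Let $h_\alpha(G)$ be obtained from $P_\alpha$ by replacing each monomial with the corresponding factor, and put $r_\alpha=E[x_\alpha-h_\alpha(G)\mid W]$. Since $g$ is arbitrary, (9) gives $\|r_\alpha\|_{L^1}\le CU^{-\varepsilon M/2}$. Since $|P_\alpha|_1\le C$, we also have $\|r_\alpha\|_{L^4}\le C$. By Hölder's inequality,

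$$\|r_\alpha\|_{L^2}\le\|r_\alpha\|_{L^1}^{1/3}\|r_\alpha\|_{L^4}^{2/3}\le CU^{-\varepsilon M/6}.$$

Hence $\zeta=\sum r_\alpha v_\alpha$ satisfies $E\|\zeta\|^2\le\sum Er_\alpha^2\le CU^{1-\varepsilon M/3}\le CU^{-4}$.

By (7) and the definition of $P_\alpha$,

$$\sum_\alpha v_\alpha E[h_\alpha\mid W]=EW+\sum_{m=2}^M\frac{\Lambda_m[\Psi_{m-1}(W)]}{(m-1)!}.$$

Finally, $W=\sum v_\alpha E[x_\alpha\mid W]+\eta^2\Psi_1(W)$ and $\operatorname{Cov}(W)=\Lambda_2+\eta^2I$. Combining these identities gives (12). ■

**Lemma 5:** Let $\delta^2\ge kU^{\varepsilon-1}$. Uniformly in the data and in tensors $F_m$ of order $m$,

$$E\Big(\sum_{m=1}^M\langle F_m,\Psi_m(Y)\rangle\Big)^2\le(1+o(1))\sum_{m=1}^Mm!\,\|F_m\|^2.$$

*Proof:* *Step 1: independent sums.* Let $W=W_1+\dots+W_q$ with $q\ge M$, where the summands are independent and each is a finitely supported vector plus Gaussian noise. Suppose that their scores $\psi_i=\Psi_1(W_i)$ satisfy $E\psi_i\psi_i^T\preceq b^2I$. Define

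$$V=\sum_{m=1}^M\binom qm^{-1}\sum_{i_1<\dots<i_m}\langle F_m,\psi_{i_1}\otimes\dots\otimes\psi_{i_m}\rangle.$$

Integrating by parts once in each selected summand gives $E[V\mid W]=\sum_m\langle F_m,\Psi_m(W)\rangle$. The $\psi_i$ are centered and independent, so the terms of $V$ are orthogonal. Therefore

$$E\Big(\sum_{m=1}^M\langle F_m,\Psi_m(W)\rangle\Big)^2\le\sum_{m=1}^M\binom qm^{-1}b^{2m}\|F_m\|^2. \tag{13}$$

*Step 2: a balanced partition.* Fix $q\ge M$. Put $r_0=\lceil1/\varepsilon\rceil+1$, $\nu=qM^{r_0}$, and $\theta=U^{-\varepsilon/4}$.

The vectors $\tilde u_j=(U^{-1/2},u_j)$ satisfy $\sum\tilde u_j\tilde u_j^T=I$ and $\|\tilde u_j\|^2\le2\mu$. Assign the positions independently and uniformly to sets $J_1,\dots,J_\nu$. By the matrix Chernoff bound,

$$\sum_{j\in J_i}\tilde u_j\tilde u_j^T\succeq\frac{1-\theta}{\nu}I\quad\text{for all }i,$$

except with probability at most $\nu(k+1)e^{-\theta^2/(4\nu\mu)}$, which tends to zero. Fix such a partition. Then $|J_i|\ge U/(2\nu)$, and for $t\in\mathbb R^k$,

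$$\sum_{j\in J_i}\langle t,u_j-\bar u_{J_i}\rangle^2=\min_{a}\sum_{j\in J_i}(\langle t,u_j\rangle+a)^2\ge\frac{1-\theta}\nu\|t\|^2.$$

Now condition on the sets $L_i=\Pi(J_i)$. Call them good if $C_{L_i}\succeq(1-\theta)I$ for every $i$. By Hoeffding's inequality for the entries of $w_l$ and $w_lw_l^T$, they are good except with probability at most $Ce^{-\sqrt U/C}$.

Write $G=\nu^{-1/2}\sum_iG_i$ with independent standard normal $G_i$. For $\mathcal A\subset\{1,\dots,\nu\}$ let

$$W_{\mathcal A}=\sum_{i\in\mathcal A}\Big(\sum_{j\in J_i}u_j\otimes w_{\Pi(j)}+\delta\nu^{-1/2}G_i\Big).$$

Conditionally, disjoint sets $\mathcal A$ give independent vectors, and Lemma 4 applies to each of them. If the label sets are good, (8) gives

$$\operatorname{Cov}(W_{\mathcal A})\succeq\lambda_rI\quad\text{when }|\mathcal A|=M^r,\qquad \lambda_r=(1-\theta)^2s^2M^r/\nu\ge1/C.$$

*Step 3: improving the bound.* Let $b_r$ be the largest conditional $L^2$ norm of $\langle t,\Psi_1(W_{\mathcal A})\rangle$ over unit vectors $t$ and sets with $|\mathcal A|=M^r$. By (7), we always have $b_r\le\sqrt\nu/\delta$. In particular, $b_0\le C\sqrt U$ and $\sqrt\mu\,b_r\le CU^{-\varepsilon/2}$.

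Suppose that the label sets are good, and let $|\mathcal A|=M^{r+1}$ with $r<r_0$. Split $\mathcal A$ into $M$ equal parts. By (13), for every tensor $F$ of order $m\le M$,

$$\|\langle F,\Psi_m(W_{\mathcal A})\rangle\|_{L^2}\le b_r^m\|F\|.$$

For a unit vector $t$, take the inner product of (12) with $t'=\operatorname{Cov}(W_{\mathcal A})^{-1}t$. The variance of $\langle t',W_{\mathcal A}\rangle$ is at most $\lambda_{r+1}^{-1}$, and $\|t'\|\le C\lambda_{r+1}^{-1/2}$. Lemma 2(a) then gives

$$b_{r+1}\le\lambda_{r+1}^{-1/2}\Big(1+C\sum_{m=3}^M\mu^{(m-2)/2}b_r^{m-1}+CU^{-2}\Big)\le\lambda_{r+1}^{-1/2}\big(1+CU^{-\varepsilon/2}(1+b_r)\big).$$

By induction, $b_r\le C(1+U^{(1-r\varepsilon)/2})$, so $b_{r_0-1}\le C$. One more step gives $b_{r_0}^2\le(1+o(1))\,q/s^2$.

*Step 4: conclusion.* Write $sY$ as a sum of $q$ vectors $W_{\mathcal A}$ over disjoint sets of size $M^{r_0}$. Since $\Psi_m(Y)=s^m\Psi_m(sY)$, we apply (13) conditionally to the tensors $s^mF_m$.

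The unconditional scores are the conditional expectations, given $Y$, of the conditional scores. By Jensen's inequality we may therefore average the bound over the label sets. If they are not good, we use $(sb_{r_0})^{2m}\le CU^M$. Thus the left side of the lemma is at most

$$\sum_{m=1}^M\Big((1+o(1))\,q^m\binom qm^{-1}+CU^Me^{-\sqrt U/C}\Big)\|F_m\|^2.$$

Let $U\to\infty$ and then $q\to\infty$, noting that $q^m/\binom qm\to m!$. ■

**Lemma 6:** Let $\delta\ge0$.

(a) For $2\le m\le M$, $E\langle T_m,\mathrm{He}_m(Y)\rangle=\|T_m\|^2+O(\sqrt\mu\,\tau^2)$. Also $E\|\nabla H(Y)\|^2=\iota+O(\sqrt\mu\,\tau^2)$.

(b) Suppose that $\tau$ is bounded. Let $F_2,\dots,F_M$ be symmetric tensors with bounded norms such that

$$\|F_m\|_*\to0,\qquad\sum_m\frac{\|F_m\|^2}{m!}\to v,\qquad\sum_m\frac{\langle F_m,T_m\rangle}{m!}\to a.$$

Then $f=\sum_m\langle F_m,\mathrm{He}_m\rangle/m!$ satisfies $f(Y)\Rightarrow\mathcal N(a,v)$ and $f(Z)\Rightarrow\mathcal N(0,v)$.

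*Proof:* For $t_1,\dots,t_r$ near zero,

$$E\prod_{i=1}^re^{\langle t_i,Y\rangle-\|t_i\|^2/2}=\exp\Big(\sum_{i<j}\langle t_i,t_j\rangle+\sum_{m\ge2}\frac{\langle T_m,(t_1+\dots+t_r)^{\otimes m}\rangle}{m!}\Big).$$

Differentiating at zero expresses $E\bigotimes_i\mathrm{He}_{m_i}(Y)$ as a sum over partitions of its slots into parts of two types. An *edge* joins two slots of different factors and carries the identity matrix. A *block* is any set of $m\ge2$ slots and carries $T_m$. The number of terms depends only on the $m_i$.

(a) With one factor there are no edges. A single block gives $\|T_m\|^2$. If there are several blocks, contract all but one of them by Lemma 2(b) and apply Cauchy–Schwarz. Such a term is $O(\sqrt\mu\,\tau^2)$.

Next, $\nabla H=\sum_mT_m[\mathrm{He}_{m-1}]/(m-1)!$. Each term of $E\|\nabla H(Y)\|^2$ contains two coefficient tensors, joined through the gradient index. The terms without blocks sum to $\iota$.

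In any other term, first contract each coefficient tensor with the blocks that lie wholly in its own factor. The result has norm at most $C\tau$, and at most $C\sqrt\mu\,\tau$ if such a block exists, by Lemma 2(b). The remaining edges and blocks form a tensor product of linear maps between the two results. An edge has operator norm one, and a block has operator norm at most $C\sqrt\mu$, by Lemma 2(a). Since there is at least one block, the term is $O(\sqrt\mu\,\tau^2)$.

(b) Fix $r$ and expand $Ef(Y)^r$. Each term is a complete contraction along a multigraph without loops, whose vertices are the $r$ coefficient tensors and the blocks. By the assumptions and Lemma 2(a), every vertex tensor has bounded norm and vanishing $\|\cdot\|_*$.

Consider a connected component with at least three vertices. Contract two adjacent vertices along all their common edges. One of them has a further edge, so the result has norm at most the $\|\cdot\|_*$ of that tensor times the norm of the other. This is $o(1)$. Absorb the other vertices one at a time by Cauchy–Schwarz. The value of the component tends to zero.

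Only graphs whose components have two vertices remain. Two fully paired coefficient tensors contribute a total of $\sum_m\|F_m\|^2/m!$. A coefficient tensor paired with one block contributes a total of $\sum_m\langle F_m,T_m\rangle/m!$. Hence $Ef(Y)^r$ tends to the sum, over partitions of $\{1,\dots,r\}$ into singletons and pairs, of $a^{\#\text{singletons}}v^{\#\text{pairs}}$. This is the $r$-th moment of $\mathcal N(a,v)$. For $Z$ there are no blocks. The method of moments completes the proof. ■

**Lemma 7:** If $0<\delta\le1$ and $\operatorname{Ent}(Y)\le1$, then

$$d_c(X,Z)\le d_{TV}(Y,Z)+C(\delta^2\sqrt k)^{1/3}.$$

*Proof:* We may assume $\delta^2\sqrt k\le1$. Put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$ and $t_0=\log s$. Then $X_{t_0}=Y$, and $t_0$ is of order $\delta^2$.

Pinsker's inequality gives $d_{TV}(cZ,Z)\le C|c-1|\sqrt k$ for $1/2\le c\le2$. Total variation from $Z$ does not increase along $X_t$. Hence $sY$, and also $e^{-t}X_t$ for $t_0\le t\le2t_0$, lie within total variation distance

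$$\omega=d_{TV}(Y,Z)+C\delta^2\sqrt k$$

of $Z$. Fix a convex set $\mathcal C$ and $r>0$, and let $\mathcal E=\{X\in\mathcal C\}$.

*Lower bound.* Let $\mathcal C^{-r}$ be the set of points whose $r$-ball lies in $\mathcal C$. If $X\notin\mathcal C$, a separating hyperplane shows that $sY=X+\delta G$ falls in $\mathcal C^{-r}$ with conditional probability at most $\delta^2/r^2$. The perimeter bound gives

$$\Pr(\mathcal E)\ge\Pr(Z\in\mathcal C)-\omega-Ck^{1/4}r-\delta^2/r^2.$$

*Upper bound.* Assume $\Pr(\mathcal E)>0$. The mutual information between $Y$ and the indicator of $\mathcal E$ is at most $\log2$. Therefore

$$\Pr(\mathcal E)\operatorname{Ent}(Y\mid\mathcal E)\le\operatorname{Ent}(Y)+\log2\le2.$$

By de Bruijn's identity, some $t\in[t_0,2t_0]$ satisfies $\Pr(\mathcal E)\,\mathcal I(X_t\mid\mathcal E)\le2/t_0$.

Let $p_t$ be the density of $X_t$ given $\mathcal E$. Differentiating this Gaussian mixture (Tweedie's formula) gives

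$$\nabla\log\frac{p_t}{\varphi}(y)=\frac{E[X\mid X_t=y,\mathcal E]-e^{-t}y}{2\sinh t}.$$

The conditional mean lies in $\mathcal C$ by convexity. Thus

$$E\big[\mathbf 1_{\mathcal E}\operatorname{dist}(e^{-t}X_t,\mathcal C)^2\big]\le8\sinh^2(t)/t_0\le C\delta^2.$$

Markov's inequality and the perimeter bound give

$$\Pr(\mathcal E)\le\Pr(Z\in\mathcal C)+\omega+Ck^{1/4}r+C\delta^2/r^2.$$

Take $r=\delta^{2/3}k^{-1/12}$ in both bounds. ■
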